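# The Number of Shared Signals That a Globally Convergent Neurodynamic Flow Needs for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**This letter studies neurodynamic flows in which each neuron receives its usual linear input and has a leak toward zero. The leak depends on the neuron's own state and on $d$ real signals shared by the whole network. The nonconvex $L_{1-\beta2}$ flow has $d=1$. We ask how large $d$ must be if a flow is to recover every $s$-sparse signal from every initial state. Each leak may be designed for the given matrix, and the shared signals may be any continuous functions of the state and the data. For an $m\times n$ gaussian matrix with $2s\le m<n\le e^{m/4}$, we prove that with high probability the least such $d$ lies between $s-C\sqrt{sm/\log(n/m)}$ and $s$. Far beyond the range of $L_1$ minimization, one shared signal per nonzero entry is therefore asymptotically necessary and sufficient. The upper bound comes from a fixed-time stable flow, which is not claimed to be computationally efficient. For identical neurons with an odd leak, we also show that on every matrix the gain in sparsity over $L_1$ minimization grows at most like $\sqrt d$, and that this order is attained on some matrices. The lower bounds produce false equilibria, which need not be stable.**

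## 1 Introduction

Compressed sensing seeks an $s$-sparse vector $\bar x\in R^n$ from measurements $b=A\bar x$, where $A\in R^{m\times n}$ and $m<n$ (Candès, Romberg, & Tao, 2006). For a gaussian matrix, the measurements determine every such vector once $s\le m/2$. Minimizing the $L_1$-norm recovers all of them only up to a sparsity of order $m/\log(en/m)$ (Foucart & Rauhut, 2013).

Nonconvex models aim to close this gap. A popular one is

$$\min_{x\in R^n}\ \lambda(\|x\|_1-\beta\|x\|_2)+\tfrac12\|Ax-b\|_2^2,\qquad \beta\in[0,1] \tag{1.1}$$

(Yin, Lou, He, & Xin, 2015; Lou & Yan, 2018). Tran and Webster (2019) gave null space conditions for the global minimizers of nonseparable penalties. Yin and Xin (2017) studied iterations that start from the $L_1$ solution.

Neurodynamic approaches solve such problems with many simple elements working in parallel. Rozell, Johnson, Baraniuk, and Olshausen (2008) introduced the locally competitive algorithm. Garg and Baranwal (2020) rescaled the $L_1$ proximal flow with the aim of fixed-time convergence. Zhao, Liao, and He (2022) carried this design over to problem 1.1 and called it FTSNF:

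$$\dot x=-\alpha\frac{r}{\|r\|_2^{1-\mu_1}}-\gamma\frac{r}{\|r\|_2^{1-\mu_2}},\qquad r=x-\Big(1+\frac{\tau\lambda\beta}{\|\mathcal S(y)\|_2}\Big)\mathcal S(y). \tag{1.2}$$

Here $y=x+\tau A^T(b-Ax)$, $\mathcal S$ is soft thresholding at level $\tau\lambda$, $\alpha,\gamma,\tau>0$, and $0<\mu_1<1<\mu_2$. They stated a global convergence theorem under the restricted isometry property (RIP). Example 1 shows that this theorem does not hold as stated, and we do not use it.

Equation 1.2 has a notable structure. The nonconvex term reaches the neurons through a single number, which all of them share. This suggests a design question. How much can a flow gain from shared numbers, and how many does it need to converge globally where $L_1$ minimization fails?

The closest negative results concern penalties. Chen and Gu (2014) showed that weakly convex sparseness measures have the same null space constant as the $L_1$-norm. Zhang, Wainwright, and Jordan (2017) constructed a matrix on which every coordinate-separable penalty has a local minimum with a slow prediction rate. Both results correspond to $d=0$. Celentano and Montanari (2022) and Traonmilin, Gribonval, and Vaiter (2024) proved barriers for convex penalties. The networks considered here need not be convex, separable, or derived from any objective, and we know of no earlier bound on their number of shared signals.

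The main contributions of this letter are the following:

- We prove a lower bound on $d$ for individually designed neurons (theorem 1). We also construct a fixed-time stable flow with $d=s$ for generic matrices with $m\ge2s$ (theorem 3).
- For gaussian matrices with $2s\le m<n\le e^{m/4}$, the two bounds agree to first order when $s\gg m/\log(n/m)$ (corollary 1).
- For identical neurons with an odd leak, we obtain a necessary null space condition on every matrix (theorem 2). It yields a square-root law for the gain over $L_1$ minimization (corollary 2), which is sharp up to a constant on some matrices (example 2).

Counting continuous real messages goes back to Abelson (1980) and DeVore, Howard, and Micchelli (1989). Our degree argument is in the spirit of the obstruction to stabilization of Brockett (1983), and lemma 3 is a variant of the covering theorem of Ostrand (1965).

Section 2 defines the networks, and section 3 proves the theorems. Corollaries are given in section 4, examples in section 5, and conclusions in section 6.

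**Notations:** The columns of $A$ are $a_1,\dots,a_n$, and $\|A\|$ is its spectral norm. The magnitudes of the entries of $h$, in decreasing order, are $h_1^*\ge\dots\ge h_n^*$. We write $\kappa(A)=\min\{\|h\|_1:Ah=0,\ \|h\|_2=1\}$. A gaussian matrix has independent $N(0,1)$ entries. $\mathcal H^k$ is Hausdorff measure, and $c,C$ are positive absolute constants.

## 2 System Model

**Definition 1.** *A regular leak is a family $\psi=(\psi_1,\dots,\psi_n)$ of continuous functions $\psi_i:R\times R^d\to R$ with $t\,\psi_i(t,z)\ge0$. A network with $d$ shared signals consists of a continuous map $Z:R^n\times R^m\to R^d$ and set-valued maps $\Psi_i$ that are limits of regular leaks $\psi^k$ in the following sense:*

$$(t_k,z_k,\psi_i^k(t_k,z_k))\to(t,z,v)\ \text{along a subsequence}\ \Longrightarrow\ v\in\Psi_i(t,z).$$

*Its equilibria are the solutions of*

$$a_i^T(b-Ax)\in\Psi_i\big(x_i,Z(x,b)\big),\qquad i=1,\dots,n. \tag{2.1}$$

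*The neurons are identical if, for each $k$, the functions $\psi_i^k$ are all equal and are odd in $t$.*

The basic example is $\dot x=A^T(b-Ax)-\psi(x,Z(x,b))$, where $\psi(x,z)$ has entries $\psi_i(x_i,z)$. Both $\Psi$ and $Z$ may depend on $A$ in any way. The linear input $a_i^T(b-Ax)$ is not counted as a shared signal. Neither is a gain that only changes the speed of the flow. The appendix shows that the definition covers proximal flows with adaptive shrinkage, and the stationarity conditions of problem 1.1 with $d=1$.

**Definition 2.** *A network is $s$-reliable if there is a constant $E$ such that, for every $s$-sparse $\bar x$, every equilibrium for $b=A\bar x$ satisfies*

$$\|x-\bar x\|_\infty\le E+\tfrac13\|\bar x\|_\infty. \tag{2.2}$$

*The least $d$ for which an $s$-reliable network exists is denoted by $d^*(A,s)$.*

This requirement is weak, since it tolerates a bias and a large relative error. An equilibrium is a constant trajectory. Hence any flow that reaches the accuracy 2.2 from every initial state is reliable.

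We use the following known facts. Let $s_1(A)$ be the largest $k$ for which $L_1$ minimization subject to $Ax=b$ recovers every $k$-sparse vector.

**Lemma 1** (Garnaev & Gluskin, 1984; Foucart & Rauhut, 2013). *We have $k\le s_1(A)$ if and only if $\sum_{i\le k}h_i^*<\sum_{i>k}h_i^*$ for all nonzero $h\in\ker A$. If $A$ is gaussian, then with probability at least $1-2e^{-cm}$,*

$$s_1(A)\ge\lfloor cm/\log(en/m)\rfloor,\qquad \kappa(A)\ge c\sqrt{m/\log(en/m)}.$$

**Lemma 2** (Gordon, 1985). *Let $W\in R^{m\times N}$ and $g\in R^N$ be gaussian, and let $U\subset R^N$ be finite. Then*

$$\mathbb E\min_{\|w\|_2=1}\max_{u\in U}w^TWu\ \ge\ \mathbb E\max_{u\in U}g^Tu-\sqrt m\,\max_{u\in U}\|u\|_2 .$$

The Lasso flow is $s$-reliable for $s\le s_1(A)$ (see the appendix), so $d^*(A,s)=0$ in that range.

## 3 Neurodynamic Flows

The lower bounds rest on two lemmas. The first says that $s$ choices can be made continuously in a $D$-dimensional parameter, with at most $D$ of them undecided at any point.

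Consider a finite set of options $o$, divided into $s$ nonempty groups, with continuous scores $\phi_o$ on a set $Y$. An option is *$\varepsilon$-best* at $y$ if its score is within $\varepsilon$ of the largest score in its group.

**Lemma 3.** *Let $D\ge0$ be an integer, let $Y$ be a compact subset of a Euclidean space with $\mathcal H^{D+1}(Y)=0$, and let $\varepsilon>0$. There are Lipschitz functions $\omega_o,\chi_o:Y\to[0,1]$ with the following properties at every point of $Y$:*

1. *Every group contains an $\varepsilon$-best option with $\omega_o=1$. At most $s+D$ of the $\omega_o$ are nonzero.*
2. *Every group contains at most one option with $\chi_o\ne0$. At least $s-D$ groups contain an $\varepsilon$-best option with $\chi_o=1$.*

**Proof.** Approximate each $\phi_o$ within $\varepsilon/4$ by a Lipschitz function $\phi_o'$. Put $\tilde\phi_o=\phi'_o+\sigma_o$, where the constants $|\sigma_o|<\varepsilon/4$ are to be chosen.

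Consider $D+1$ pairs $(o_j,o_j')$ in which the $o_j$ are distinct and none of them is among the $o_l'$. Suppose that $\tilde\phi_{o_j}(y)=\tilde\phi_{o_j'}(y)$ for all $j$ at some $y$. Then the vector $(\sigma_{o_j'}-\sigma_{o_j})_j$ lies in a fixed Lipschitz image of $Y$, which is a null set in $R^{D+1}$. This vector is a surjective linear function of $\sigma$. Hence for almost every $\sigma$ no such system of pairs is tied at any point. Fix such a $\sigma$. By compactness, there is a $\delta>0$ such that

$$\max_j|\tilde\phi_{o_j}(y)-\tilde\phi_{o_j'}(y)|\ge\delta$$

for every system and every $y$.

At a point $y$, choose in each group a leader that maximizes $\tilde\phi$. Leaders are $\varepsilon$-best for $\phi$. By the choice of $\delta$, at most $D$ other options are less than $\delta$ below their leaders.

Let $\Delta_o$ be $\tilde\phi_o$ minus the largest other score $\tilde\phi$ in its group, with $\Delta_o=\delta$ for a group of one. Define $\omega_o$ and $\chi_o$ by clipping $1+\Delta_o/\delta$ and $\Delta_o/\delta$, respectively, to $[0,1]$. Property 1 follows. Only a strict leader has $\chi_o>0$. In all but at most $D$ groups the leader is ahead by at least $\delta$, and so has $\chi_o=1$. □

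For the second lemma, let $B=[-M,M]^n$ and $Q=[-\zeta,\zeta]^d$. Call a regular leak *strict* if $t\psi_i(t,z)>0$ for $t\neq0$. A continuous map $X:B\times Q\to B$ *blocks* $\psi$ if, for all $(e,z)\in B\times Q$,

$$X(e,z)-e\ \text{ is $s$-sparse},\qquad A^TAe+\psi(X(e,z),z)\ne0. \tag{3.1}$$

One may think of $X$ as an opponent who watches the error $e=x-\bar x$ and the shared signals. The opponent places the state at $X$ by choosing the signal $\bar x=X-e$.

**Lemma 4.** *Suppose that every strict regular leak with $d$ shared signals can be blocked, for all $M,\zeta>0$. Then, for every network with $d$ shared signals and every $M>0$, there are an $s$-sparse $\bar x$ and an equilibrium $x$ for $b=A\bar x$ with*

$$\|x\|_\infty\le M=\|x-\bar x\|_\infty. \tag{3.2}$$

*In particular, no such network is $s$-reliable. The same holds when both hypothesis and conclusion are restricted to identical neurons.*

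**Proof.** Choose $\zeta$ so that $Z(x,A\bar x)$ is interior to $Q$ whenever $\|x\|_\infty\le M$ and $\|\bar x\|_\infty\le2M$. First let $\psi$ be strict and regular, and let $X$ block it. For $\theta\in[0,1]$, put

$$\bar x^\theta=\theta(X(e,z)-e),\qquad x^\theta=e+\bar x^\theta\in B,$$

$$H_\theta(e,z)=\big(A^TAe+\psi(x^\theta,z),\ z-Z(x^\theta,A\bar x^\theta)\big).$$

The straight homotopy from $H_0$ to the identity has no zero on the boundary of $B\times Q$. Indeed, if $e\neq0$, its first component has a positive inner product with $e$. If $z\in\partial Q$, its second component is nonzero. Thus $H_0$ has Brouwer degree one.

By condition 3.1, $H_1$ has no zero at all. Some $H_\theta$ must therefore vanish on the boundary. At such a zero, $z=Z(x^\theta,A\bar x^\theta)$ is interior to $Q$, so $\|e\|_\infty=M$. Then $x^\theta$ is an equilibrium for the $s$-sparse signal $\bar x^\theta$, and equation 3.2 holds.

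For a general network, apply this argument to the strict leaks $\psi_i^k(t,z)+t/k$. The resulting pairs $(x^k,\bar x^k)$ are bounded, so a subsequence converges to some $(x,\bar x)$. Along it,

$$\psi_i^k\big(x_i^k,Z(x^k,A\bar x^k)\big)=a_i^TA(\bar x^k-x^k)-x_i^k/k\ \longrightarrow\ a_i^TA(\bar x-x).$$

By definition 1, $x$ is an equilibrium. Sparsity and equation 3.2 pass to the limit. Finally, $\|\bar x\|_\infty\le2M$, so inequality 2.2 fails when $M>3E$. □

The main lower bound allows every neuron to be different.

**Theorem 1.** *Let $\|a_i\|_2\le\bar a$ for all $i$. Let $I_1,\dots,I_s$ be disjoint nonempty sets of indices, and let $1\le q\le s$ and $\rho>0$. Suppose that every union $J$ of $q$ of these sets satisfies*

$$\max_{i\in J}|a_i^Tw|\ \ge\ \frac{\bar a}{\rho}\,\|w\|_2\qquad\text{for all }w\in R^m. \tag{3.3}$$

*Then every $s$-reliable network has $d>s-q-9\rho\sqrt s$.*

**Proof.** Suppose that $d\le s-q-9\rho\sqrt s$. By lemma 4, it is enough to block an arbitrary strict regular leak $\psi$. Define the peaks

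$$L_i(z)=\max_{|t|\le M}|\psi_i(t,z)|,\qquad \hat L_j(z)=\max_{i\in I_j}L_i(z).$$

On $Q$, all of them are at least some $L_0>0$. Put $\varepsilon=L_0/12$. Choose a finite set $\mathcal T\subset[-M,M]$ containing $0$ such that $\max_{t\in\mathcal T}|\psi_i(t,z)|\ge L_i(z)-\varepsilon$ for all $i$ and all $z\in Q$.

*Step 1: A short list of neurons with high peaks.* Apply lemma 3 on $Q$ with $D=d$, the groups $I_j$, and the scores $L_i$. This gives Lipschitz weights $\omega_i(z)$, at most $s+d\le2s$ of which are nonzero. Every $I_j$ contains an index $i$ with $\omega_i(z)=1$ and $L_i(z)\ge\hat L_j(z)-\varepsilon$.

*Step 2: A low-dimensional prediction of their inputs.* Put

$$k=\lceil\rho\sqrt{18s}\,\rceil,\qquad \xi=\frac{2s\bar a^2}{k},\qquad \Gamma(z)=\sum_i\omega_i(z)^2a_ia_i^T,\qquad P(z)=f(\Gamma(z)),$$

where $f(u)=0$ for $u\le\xi$ and $f(u)=1-\xi/u$ for $u>\xi$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so $P$ is Lipschitz. Since $\operatorname{tr}\Gamma\le k\xi$, the rank of $P(z)$ is at most $k$. Since $u(1-f(u))^2\le\xi$ for $u\ge0$,

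$$\sum_i\omega_i(z)^2\big(a_i^T(w-P(z)w)\big)^2\le\xi\|w\|_2^2\qquad\text{for all }w. \tag{3.4}$$

For $(e,z)\in B\times Q$, write $w=-Ae$ and $\pi=P(z)w$. Let $Y$ be the compact set of all resulting pairs $(z,\pi)$. Each $\pi$ is a linear combination of at most $k$ columns of $P(z)$. Hence $Y$ lies in a countable union of Lipschitz images of subsets of $R^{d+k}$, and $\mathcal H^{d+k+1}(Y)=0$.

*Step 3: The opponent.* Apply lemma 3 on $Y$ with $D=d+k$, the groups $I_j\times\mathcal T$, and the scores

$$\phi_{i,t}(z,\pi)=\omega_i(z)\,\big|\psi_i(t,z)-a_i^T\pi\big|.$$

Using the resulting functions $\chi_{i,t}$, define

$$X_i(e,z)=e_i+\sum_{t\in\mathcal T}\chi_{i,t}(z,\pi)\,(t-e_i)$$

for $i\in I_1\cup\dots\cup I_s$, and $X_i=e_i$ otherwise. At most one option in each group is active. Thus $X$ takes values in $B$, and $X-e$ is $s$-sparse.

Take the index $i\in I_j$ supplied by step 1. The values $\psi_i(t,z)$, $t\in\mathcal T$, include $0$ and a number of magnitude at least $\hat L_j(z)-2\varepsilon$. One of these two is at distance at least $\hat L_j(z)/2-\varepsilon$ from $a_i^T\pi$. Every $\varepsilon$-best option of group $j$ therefore has score at least

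$$\hat L_j(z)/2-2\varepsilon\ \ge\ \hat L_j(z)/3. \tag{3.5}$$

*Step 4: The opponent blocks $\psi$.* Suppose that $\psi_i(X_i,z)=a_i^Tw$ for all $i$ at some $(e,z)$. Let $\ell>0$ be the $q$th smallest of the numbers $\hat L_j(z)$. On the $q$ lowest groups we have $|a_i^Tw|\le\ell$, so condition 3.3 gives $\|w\|_2\le\rho\ell/\bar a$.

At least $s-q+1$ groups have $\hat L_j(z)\ge\ell$. All but at most $d+k$ of them contain an $\varepsilon$-best option $(i,t)$ with $\chi_{i,t}=1$. For such an option $X_i=t$, so inequality 3.5 reads $\omega_i(z)|a_i^T(w-\pi)|\ge\ell/3$. Summing the squares and using inequality 3.4, we get

$$(s-q+1-d-k)\frac{\ell^2}{9}\ \le\ \xi\frac{\rho^2\ell^2}{\bar a^2}=\frac{2s\rho^2\ell^2}{k}.$$

It follows that

$$d\ \ge\ s-q+1-k-\rho\sqrt{18s}\ >\ s-q-9\rho\sqrt s,$$

which is a contradiction. □

For identical neurons, the same lemmas give a condition that applies to every matrix.

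**Theorem 2.** *If a network of identical neurons with $d$ shared signals is $s$-reliable, then every $h\in\ker A$ satisfies*

$$\sum_{d<i\le s}h_i^*\ \le\ \sum_{i>s}h_i^*. \tag{3.6}$$

**Proof.** Suppose that $h$ violates inequality 3.6. Let $S$ index its $s$ largest entries, and choose $\eta\in(0,1)$ with

$$(1-\eta)\sum_{d<i\le s}h_i^*>\sum_{i>s}h_i^*.$$

Let $\psi$ be a strict regular leak, odd and common to all neurons. Its peak $L(z)=\max_{0\le t\le M}\psi(t,z)$ is bounded away from zero on $Q$.

Apply lemma 3 on $Q$ with $D=d$ and one group for each $i\in S$. The options of a group are the points $t$ of a finite grid in $[0,M]$, with scores $\psi(t,z)$. Take the grid fine enough and $\varepsilon$ small enough that every $\varepsilon$-best option has $\psi(t,z)\ge(1-\eta)L(z)$. Define

$$X_i=\operatorname{sign}(h_i)\sum_t\chi_{i,t}(z)\,t\quad(i\in S),\qquad X_i=e_i\quad(i\notin S).$$

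For every $i\in S$ we have $h_i\psi(X_i,z)\ge0$. For all but at most $d$ of them, this product is at least $(1-\eta)L(z)|h_i|$. Outside $S$ it is at least $-L(z)|h_i|$. Since $Ah=0$,

$$h^T\big(A^TAe+\psi(X,z)\big)\ \ge\ L(z)\Big((1-\eta)\sum_{d<i\le s}h_i^*-\sum_{i>s}h_i^*\Big)>0.$$

Thus $X$ blocks $\psi$, and lemma 4 applies. □

We turn to the upper bound. Call $A$ *$s$-generic* if it is injective on the span of any $2s$ vectors with entries in $\{0,\pm1\}$. There are finitely many such spans. Hence a gaussian matrix with $m\ge2s$ is $s$-generic almost surely, and for an $s$-generic matrix there is a $\nu>0$ with $\|Au\|_2\ge\nu\|u\|_2$ on all of them.

In particular, the inverse of $A$ on the $s$-sparse vectors is Lipschitz. Extend it to a continuous map $\mathcal D:R^m\to R^n$. Let $Z(x,b)\in R^s$ list the $s$ largest of the numbers $\min\{|x_i|,|\mathcal D_i(b)|\}$ in decreasing order. This is a continuous map. Put

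$$\psi(t,z)=\operatorname{sign}(t)\operatorname{dist}\big(t,\{0,\pm z_1,\dots,\pm z_s\}\big),\qquad G(x)=A^T(Ax-b)+\psi(x,Z(x,b)).$$

The proposed flow is

$$\dot x=-\alpha\frac{G(x)}{\|G(x)\|_2^{1-\mu_1}}-\gamma\frac{G(x)}{\|G(x)\|_2^{1-\mu_2}}, \tag{3.7}$$

with $\dot x=0$ where $G(x)=0$. Its right-hand side is continuous.

**Theorem 3.** *Let $A$ be $s$-generic, and put $K^2=\nu^{-2}+(1+\|A\|/\nu)^2$. For every $s$-sparse $\bar x$, every solution of equation 3.7 with $b=A\bar x$ equals $\bar x$ from the time*

$$T_{\max}=\frac{K^2(1+\|A\|^2)^{1-\mu_1}}{\alpha(1-\mu_1)}+\frac{K^{2\mu_2}}{\gamma(\mu_2-1)}$$

*onward. In particular, $d^*(A,s)\le s$, and identical neurons suffice.*

**Proof.** Write $e=x-\bar x$, $z=Z(x,b)$, and $v=\psi(x,z)$. Every number $\min\{|x_i|,|\bar x_i|\}$ belongs to $\{0,z_1,\dots,z_s\}$. Hence

$$|v_i|\le\max\{|x_i|-|\bar x_i|,0\}.$$

If $v_i\ne0$, then $\operatorname{sign}(x_i)e_i\ge|x_i|-|\bar x_i|\ge|v_i|$. It follows that $\|v\|_2\le\|e\|_2$ and

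$$e^TG(x)\ge\|Ae\|_2^2+\|v\|_2^2. \tag{3.8}$$

Outside the support of $\bar x$ we have $e_i=x_i$. Round each such entry to a nearest point of $\{0,\pm z_1,\dots,\pm z_s\}$, and call the resulting vector $e'$. Then $\|e-e'\|_2\le\|v\|_2$. Moreover, $e'$ lies in the span of $s$ coordinate vectors and $s$ vectors with entries in $\{0,\pm1\}$. Therefore

$$\|e\|_2\le\|v\|_2+\nu^{-1}\big(\|Ae\|_2+\|A\|\,\|v\|_2\big).$$

By the Cauchy–Schwarz inequality and inequality 3.8, $e^TG\ge K^{-2}\|e\|_2^2$. Consequently,

$$K^{-2}\|e\|_2\le\|G\|_2\le(1+\|A\|^2)\|e\|_2.$$

While $V=\|e\|_2$ is positive, it satisfies

$$\dot V\le-\alpha K^{-2}(1+\|A\|^2)^{\mu_1-1}V^{\mu_1}-\gamma K^{-2\mu_2}V^{\mu_2}.$$

As in Polyakov (2012), the second term brings $V$ down to $1$ and the first brings it from $1$ to $0$. The two times add up to at most $T_{\max}$. The same inequality keeps $V$ at zero afterward. □

**Remark 1.** The shared signals in theorem 3 use the decoder $\mathcal D$, for which we claim no efficient algorithm, and $K$ may be very large. The theorem shows that the lower bound is tight for the architecture. In the other direction, theorems 1 and 2 hold even when the unit that computes $Z$ knows $\bar x$ in this way.

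## 4 Some Corollaries

**Corollary 1.** *Let $A$ be gaussian, with $2s\le m<n\le e^{m/4}$. With probability at least $1-2e^{-m/7}$,*

$$s-C\sqrt{\frac{sm}{\log(n/m)}}\ \le\ d^*(A,s)\ \le\ s.$$

*In particular, $d^*(A,s)/s\to1$ in probability if $m\to\infty$ and $s\log(n/m)/m\to\infty$ within this range.*

**Proof.** The upper bound is theorem 3. Put $\Lambda=\log(n/m)$. The lower bound is trivial unless $s>C^2m/\Lambda$. In that case $\Lambda>2C^2$, so we may assume that $\Lambda$ exceeds any fixed absolute constant.

Take $s$ disjoint groups of $\lfloor n/s\rfloor$ columns, and let $q=\lceil\sqrt{sm/\Lambda}\,\rceil\le s$. A union of $q$ groups is a gaussian matrix $W$ with

$$N\ \ge\ \frac{qn}{2s}\ \ge\ \frac{n}{\sqrt{2\Lambda}}$$

columns. Thus $\lfloor N/m\rfloor\ge e^{\Lambda/2}$.

We bound the inradius of the associated gaussian polytope, an estimate that goes back to Gluskin (1989). Let $U$ consist of the vectors with exactly $m$ nonzero entries, each equal to $\pm1/m$. Splitting the coordinates into $m$ blocks shows that

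$$\mathbb E\max_{u\in U}g^Tu\ \ge\ \mathbb E\max_{j\le\lfloor N/m\rfloor}|g_j|\ \ge\ c\sqrt\Lambda.$$

The min-max in lemma 2 is a lower bound for $\min_{\|w\|_2=1}\|W^Tw\|_\infty$, and it is an $m^{-1/2}$-Lipschitz function of $W$. By lemma 2 and gaussian concentration,

$$\min_{\|w\|_2=1}\|W^Tw\|_\infty\ \ge\ c\sqrt\Lambda-2\ \ge\ \tfrac c2\sqrt\Lambda$$

except with probability $e^{-m/2}$.

There are at most $2^s\le2^{m/2}$ unions, so this bound holds for all of them except with probability $e^{-m/7}$. Also, every column has norm at most $\bar a=2\sqrt m$, except with probability $ne^{-m/2}\le e^{-m/4}$. Theorem 1 then applies with $\rho=(4/c)\sqrt{m/\Lambda}$. Since $m/\Lambda\ge4$, we have $q\le2\sqrt{sm/\Lambda}$, and the claim follows. □

The next corollary is informative immediately above the $L_1$ threshold.

**Corollary 2.** *Let $s\le m<n$. If a network of identical neurons with $d$ shared signals is $s$-reliable, then*

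$$s\ \le\ s_1(A)+1+\frac{m\sqrt d}{\kappa(A)}. \tag{4.1}$$

*For a gaussian matrix, with probability at least $1-2e^{-cm}$, the last term is at most $C\sqrt{dm\log(en/m)}$ for all $d$. Thus, when $m/n$ is fixed, $o(n)$ shared signals gain only $o(n)$ nonzero entries.*

**Proof.** Put $k=s_1(A)+1$, and assume that $k<s$. By lemma 1, there is a set $S$ of $k$ indices for which the maximum of $\|h_S\|_1$ over the polytope $\{h:Ah=0,\ \|h\|_1\le1\}$ is at least $1/2$. Take a vertex $h$ that attains this maximum.

Then $\|h\|_1=1$, and $h$ has at most $m+1$ nonzero entries. Otherwise its support would carry a nonzero null vector orthogonal to $\operatorname{sign}(h)$, and $h$ would not be a vertex.

Let $H_j=\sum_{i\le j}h_i^*$, so that $H_k\ge1/2$. The entries $h^*_{k+1},\dots,h^*_s$ are the largest among $h^*_{k+1},\dots,h^*_{m+1}$. Hence

$$1-H_s\ \le\ (1-H_k)\Big(1-\frac{s-k}{m+1-k}\Big)\ \le\ \frac12\Big(1-\frac{s-k}{m}\Big).$$

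Combining this with theorem 2 gives

$$\frac{s-k}{m}\ \le\ 2H_s-1\ \le\ H_d\ \le\ \sqrt d\,\|h\|_2\ \le\ \frac{\sqrt d}{\kappa(A)}.$$

The gaussian statement follows from lemma 1. □

**Corollary 3.** *Let $s\le m<n$, and let any $s$ columns of $A$ be independent. If all equilibria of FTSNF satisfy inequality 2.2 for all $s$-sparse signals, then $s\le s_1(A)+1+m/\kappa(A)$, whatever the values of $\lambda$, $\tau$, $\beta\in[0,1]$, and the gains.*

**Proof.** The stationary points of problem 1.1 are the equilibria of a network of identical neurons with $d=1$ (see the appendix). If such a point has $\|x\|_2>\tau\lambda\beta$, then $\mathcal S(y)=(1-\tau\lambda\beta/\|x\|_2)x$. So $r=0$, and $x$ is an equilibrium of FTSNF.

For the remaining stationary points, both $x$ and $A^TA(\bar x-x)$ are bounded. Then $\bar x$ is bounded, by the assumption on the columns. The network is therefore $s$-reliable, and corollary 2 applies. □

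## 5 Examples

Both examples are exact and can be checked by hand.

**5.1 Example 1: A Shared Signal Can Hurt.** Let $h=(-2,1,1,1)^T$, and choose $A\in R^{3\times4}$ with

$$A^TA=\tfrac{14}{9}\big(I-\tfrac17hh^T\big).$$

Its RIP constant of order two is $5/9$, and $s_1(A)=1$. Take $\bar x=(2,0,0,0)^T$, $\beta=1$, $0<\lambda\le1/2$, and $\tau\lambda\le1$. Put

$$v=\lambda(1-1/\sqrt3),\qquad u=1-9v/8,\qquad x=(0,u,u,u)^T.$$

Then $A^T(b-Ax)=(3v/2,v,v,v)^T$ and $3v/2<\lambda$. Both $x$ and $\bar x$ are stationary points of norm greater than one, so both are equilibria of FTSNF.

On the support of $x$, the Hessian of the objective is at least $(8/9-\lambda/\|x\|_2)I\succ0$. Thus $x$ is a strict local minimizer with an entirely wrong support.

Two equilibria are incompatible with theorems 1 and 2 of Zhao et al. (2022). Their proofs apply the RIP to vectors that need not be sparse, and they treat the gradient of $\|\cdot\|_2$ as globally Lipschitz.

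**5.2 Example 2: The Square-Root Law Is Sharp.** Let $d\ge1$ and $n\ge100d$. Put $h_1=\dots=h_d=\sqrt{n/d}$. Let the remaining entries of $h$ be distinct numbers in $(1,1+1/n)$, with smallest gap $\delta$. Let $A$ have $m=n-1$ orthonormal rows and kernel spanned by $h$. Consider the flow

$$\dot x=A^T(b-Ax)-\psi(x,z),\qquad z=(x_1,\dots,x_d),$$

$$\psi(t,z)=\operatorname{sign}(t)\min\big\{\lambda,\operatorname{dist}(t,\{0,\pm z_1,\dots,\pm z_d\})\big\}.$$

No decoder is involved here. We show that this flow is globally convergent, up to an error proportional to $\lambda$, at sparsity $s=\lfloor(n-1)/2\rfloor-d$.

Write $x-\bar x=uh+p$ with $p\perp h$. Then

$$\dot p=-p-A^TA\psi,\qquad \|h\|_2^2\,\dot u=-h^T\psi.$$

Eventually $\|p\|_2\le2\lambda\sqrt n$. Suppose that then $|u|\ge(4\sqrt n+2)\lambda/\delta$, and consider the neurons $j>d$ outside the support of $\bar x$. Their states have the sign of $u$, exceed $\lambda$ in magnitude, and are at least $2\lambda$ apart. Each shared signal can therefore reduce the leak of at most one of them. At least $n-s-2d$ of them have leak $\lambda\operatorname{sign}(u)$, and none has a leak of the opposite sign. The first $d$ neurons have zero leak. Hence

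$$\operatorname{sign}(u)\,h^T\psi\ \ge\ \lambda\big(n-s-2d-s(1+1/n)\big)\ \ge\ \lambda/2.$$

Every trajectory thus ends within a distance of $\bar x$ that is proportional to $\lambda$ and independent of $\bar x$.

On the other hand, $\|h\|_1\le\sqrt{dn}+n-d+1$, and for $k\ge d$ the $k$ largest entries sum to at least $\sqrt{dn}+k-d$. Lemma 1 gives $s_1(A)<(n+d+1-\sqrt{dn})/2$. Also, $\kappa(A)\ge n/\sqrt{2n+1}\ge\sqrt{n/3}$. Therefore

$$s-s_1(A)\ >\ \frac{\sqrt{dn}-3d-3}{2}\ \ge\ \frac{\sqrt{dn}}5\ \ge\ \frac19\cdot\frac{m\sqrt d}{\kappa(A)}.$$

The gain in inequality 4.1 is attained up to a constant factor. On this matrix, a single shared signal already gains $\sqrt n/5$ nonzero entries over $L_1$ minimization.

## 6 Conclusion

This letter measured the cost of global convergence by the number of signals that the neurons share. No shared signal is needed within the range of $L_1$ minimization. On gaussian matrices with $2s\le m<n\le e^{m/4}$ and $s\gg m/\log(n/m)$, the number needed is $(1-o(1))s$, even when the neurons are designed individually. A flow that shares only a few norms, such as FTSNF, cannot be reliable there.

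These bounds concern all sparse signals and all initial states. They do not exclude success on typical signals or from chosen initial states, and they do not assert that the false equilibria are stable. Three questions remain open: whether the same count holds for convergence from almost every initial state, how $d^*$ grows just above the $L_1$ threshold on gaussian matrices, and whether shared signals that go far beyond that threshold can be computed efficiently.

## Appendix

*Proximal flows.* Consider $\dot x_i=T_i(x_i+\tau a_i^T(b-Ax),z)-x_i$ with $z=Z(x,b)$. Assume that $T_i$ is continuous, nondecreasing in its first argument, and satisfies $|T_i(y,z)|\le|y|$. The equilibria are given by equation 2.1 with

$$\Psi_i(t,z)=\{v:T_i(t+\tau v,z)=t\}.$$

The maps $T_i^k=(1-1/k)T_i+y/k$ have continuous inverses in $y$. The functions $\psi_i^k=((T_i^k)^{-1}(t,z)-t)/\tau$ are regular leaks with the limit property of definition 1.

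*The $L_{1-\beta2}$ model.* Take $Z=\|x\|_2$, $\psi^k(0,z)=0$, and

$$\psi^k(t,z)=\operatorname{sign}(t)\min\Big\{k|t|,\ \lambda\Big(1-\frac{\beta|t|}{\max\{|t|,z\}}\Big)\Big\},\qquad t\ne0.$$

In the limit, equation 2.1 becomes $a_i^T(b-Ax)=\lambda(\operatorname{sign}(x_i)-\beta x_i/\|x\|_2)$ for $x_i\ne0$, and $|a_i^T(b-Ax)|\le\lambda$ for $x_i=0$. These are the stationarity conditions of problem 1.1.

*The Lasso.* For $\beta=0$ no shared signal is used, and the equilibria are the minimizers. Let $s\le s_1(A)$, let $S$ be the support of $\bar x$, and put $e=x-\bar x$. Minimality, lemma 1, and compactness give

$$\tfrac12\|Ae\|_2^2\le\lambda(\|e_S\|_1-\|e_{S^c}\|_1)\le\lambda(c_1\|Ae\|_2-c_2\|e\|_2),$$

where $c_1,c_2>0$ depend only on $A$. Hence $\|e\|_2\le\lambda c_1^2/(2c_2)$, and the network is $s$-reliable.
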